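\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Refining the Projection in Compressed Regression:\\ Minimax Limits for Gaussian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Compressed regression replaces $p$ predictors by $m$ linear combinations of them. We study how much can be gained by choosing these combinations in $r$ passes, the first fixed in advance and each later one based on the responses and the compressed data so far. The predictors are Gaussian with arbitrary correlations. Their variances, the $\ell_1$ norm of the coefficients and the unknown noise variance are at most one. Let $n$ be the sample size, let $p$ be large, and let $m\le cp$ for a small constant $c$. With one pass the minimax prediction risk is bounded away from zero for every $n$. With two passes it is of exact order
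\[
\min\Big\{1,\ \Big(\frac{p^2\log p}{m^2n}\Big)^{1/3}+\frac{p\sqrt{\log p}}{m^{3/2}}\Big\}.
\]
For $n\gg\log p$, and up to logarithmic factors, consistent prediction becomes possible at $m=p^{2/3}+p/\sqrt n$ for every fixed $r\ge2$, and at $m=\sqrt p+p/n$ when $r$ is unrestricted. Between these thresholds, with a margin polynomial in $r$ and $\log p$, the risk is of exact order $r^{-3}$. The lower bounds cover all projections and all estimators that use the training predictors only in compressed form. The upper bounds are attained by convex programs.
\end{abstract}

\section{Introduction}
When predictors are too numerous to store or analyze conveniently, one option is to keep only some linear combinations of them. Consider the model
\begin{equation}\label{eq:model}
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
with an $n\times p$ design $X$. Bayesian compressed regression (BCR; Guhaniyogi and Dunson, 2013) replaces $X$ by $X\Phi'$ for a random matrix $\Phi$ with few rows, and averages conjugate posteriors over several draws of $\Phi$. Its authors ask how much information the compression discards, and they work under a bound on $\|\beta\|_1$. They close by suggesting that the data might be used to refine the projections. This article determines, for Gaussian predictors, how far such refinement can go.

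Least squares after a random projection is well understood. Its error is governed by the spectrum of the design (Maillard and Munos, 2009; Thanei et al., 2017; Slawski, 2018). Kasiviswanathan and Rudelson (2017) give upper bounds for sparse regression on compressed features under stable rank conditions. Dasarathy et al.\ (2013) recover a covariance matrix with a bounded number of nonzero entries per row from the covariance of about $\sqrt p\log p$ compressed variables. These results concern particular estimators or structured designs. Mukhopadhyay and Dunson (2020) do refine the projection, but they use all $p$ marginal correlations, which must be computed from the uncompressed data. On the negative side, Arias-Castro et al.\ (2013) limit the gain from adaptive sensing of a sparse vector. Derezi\'nski et al.\ (2026) and Halikias et al.\ (2026) prove lower bounds for linear algebra with one-sided matrix-vector products. None of these works gives the minimax risk of prediction from compressed predictors, or its dependence on the number of refinements.

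We find three distinct thresholds. Suppose that $n\gg\log p$ and that the correlations among the predictors are unrestricted. Up to logarithmic factors, the total number of compressed predictors needed for uniformly consistent prediction is as follows.
\begin{center}
\begin{tabular}{lc}
\hline
Number of passes & Compressed predictors needed\\
\hline
one (no refinement) & $p$\\
two, or any larger fixed number & $p^{2/3}+p/\sqrt n$\\
unrestricted & $p^{1/2}+p/n$\\
\hline
\end{tabular}
\end{center}
The first line applies to every way of combining projections drawn in advance, including model averaging and shrinkage priors on the compressed coefficients. It holds even though the new subject's predictors are observed without compression. For two passes and $m\le cp$ we obtain the minimax risk up to a constant factor. It decreases as $n^{-1/3}$ until it reaches a floor that no sample size can lower.

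The convergence theorems stated for BCR concern bounded predictors and a loss evaluated at the training points, and we do not rely on them. Their proof bounds the prior mass at one training point at a time, whereas the argument needs a bound at all the points together. Our loss is the prediction error for a new subject.

Section 2 defines refinement and describes two procedures. Section 3 states the bounds, and Section 4 discusses their scope. The proofs are in the Appendix.

\section{Proposed Approach}

\subsection{Compressing predictors in several passes}
An \emph{$r$-pass procedure with budget $m$} first chooses a matrix $\Phi_1$ with $p$ columns, without seeing any data, and receives $y$ and $X\Phi_1'$. In pass $k=2,\dots,r$ it chooses $\Phi_k$ as a measurable function of everything received so far, and receives $X\Phi_k'$. The matrices have at most $m$ rows in total, and we call these rows \emph{queries}. The output is an arbitrary prediction function $\hat g:\R^p\to\R$. Randomization is allowed throughout. For example, BCR averaged over projections of dimensions $m_1,\dots,m_s$ is a one-pass procedure with budget $\sum_l m_l$.

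Both of our procedures begin by removing the dominant directions of the design, as in randomized low rank approximation (Halko et al., 2011). The first pass includes a $d\times p$ standard Gaussian matrix $A$, where $d\le\min(m,n)/8$. Split the sample into halves of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$, and let $(X_1,y_1)$ be the first half. Put $N=n_1-d$. As a function of $X_1A'$, choose an $n_1\times N$ matrix $Q$ with orthonormal columns such that $Q'X_1A'=0$. Set
\[
W=Q'X_1/\sqrt N,\qquad \tilde y=Q'y_1/\sqrt N .
\]
The procedure knows $\tilde y$, and it knows $W\phi$ for each query $\phi$.

Each procedure computes a vector $b$ from the first half and obtains $Xb$. It then regresses $y_i-x_i'b$ on $Ax_i$ by least squares in the second half, with fitted coefficient $\hat\alpha$. The output is
\begin{equation}\label{eq:pred}
\hat g(x)=x'b+\hat\alpha'Ax,\quad\text{truncated to }[-3\sqrt{\log p},\,3\sqrt{\log p}].
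\end{equation}
By a \emph{sketch of size $m'$} we mean $S=B'B$, where $B$ is $m'\times p$ with independent $N(0,1/m')$ entries. Querying the rows of $B$ makes $WS$ available.

\subsection{One refinement}\label{sec:two}
The first pass consists of $A$ and two independent sketches $S_1,S_2$ of size $\lfloor m/4\rfloor$. Compute
\begin{equation}\label{eq:lp}
\hat\Gamma=S_1W'WS_2,\qquad \hat c=S_1W'\tilde y,\qquad
b\in\arg\min_{\|z\|_1\le1}\|\hat\Gamma z-\hat c\|_\infty .
\end{equation}
This linear program is a relative of the selectors of Cand\`es and Tao (2007) and Rosenbaum and Tsybakov (2010). The second pass consists of the single query $b$.

\subsection{Repeated refinement}\label{sec:many}
For $r\ge2$ passes, put $m'=\lfloor m/(4r)\rfloor$, $I_0=\emptyset$ and
\[
\mathcal L(z)=\tfrac12\|\tilde y-Wz\|^2+\lambda\|z\|_1 .
\]
For $k=0,\dots,r-1$, pass $k+1$ queries a fresh sketch $S_{k+1}$ of size $m'$ and those individual predictors in $I_k$ that have not yet been queried. Let $b_k$ minimize $\mathcal L$ over vectors supported on $I_k$, let $s_k=\tilde y-Wb_k$, and set
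\[
I_{k+1}=I_k\cup\{j:\ |(S_{k+1}W's_k)_j|\ge\lambda/2\}.
\]
If a step would add more than $m'$ indices, stop and use $b=0$. Otherwise use $b=b_{r-1}$. This is a sketched form of stagewise pursuit (Donoho et al., 2012) and of working set methods for the Lasso (Massias et al., 2017).

\section{Minimax Rates of Prediction}

\subsection{Notation and Framework}
The rows $x_1,\dots,x_n$ of $X$ and a new vector $x_{n+1}$ are independent $N(0,\Sigma)$, and they are independent of $\epsilon$. The unknown parameter ranges over
\[
\Theta=\{(\Sigma,\beta,\sigma):\ \Sigma\succeq0,\ \max_j\Sigma_{jj}\le1,\ \|\beta\|_1\le1,\ \sigma\le1\}.
\]
The minimax risk is
\[
R_r=R_r(n,p,m)=\inf\ \sup_\Theta\ E\{\hat g(x_{n+1})-x_{n+1}'\beta\}^2,
\]
where the infimum is over $r$-pass procedures with budget $m$. Predicting zero shows that $R_r\le1$. Without compression, $\ell_1$-constrained least squares has risk $O(\sqrt{\log p/n})$; see Greenshtein and Ritov (2004).

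Throughout, $1\le m\le p$, and $p$ exceeds a universal constant. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The coordinate vectors are $e_j$.

\subsection{Main Results}

\begin{theorem}\label{th:one}
If $m\le p/16$, then $R_1\ge c$ for every $n$.
\end{theorem}

The obstacle is not only that of finding the relevant predictor. In the proof, that predictor is contaminated by a few common factors. Its loadings on them cannot be learned unless the projection happens to isolate it.

\begin{theorem}\label{th:two}
Let
\[
\rho_1=\Big(\frac{p^2\log p}{m^2n}\Big)^{1/3},\qquad \rho_2=\frac{p\sqrt{\log p}}{m^{3/2}}.
\]
If $m\le cp$, then for every $n$,
\[
c\min\{1,\rho_1+\rho_2\}\le R_2\le C\min\{1,\rho_1+\rho_2\}.
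\]
\end{theorem}

The rate balances two errors. Removing $d$ directions costs $d/n$ in the final regression. The remaining covariances can then be read from the sketches with error $(p/m)\sqrt{\log p/d}$. Balancing these gives $\rho_1$, and the restriction $d\le m$ gives $\rho_2$. The lower bound shows that no two-pass procedure avoids this trade-off. In particular, when $\log p\le n\le p$, compression by a large constant factor already changes a risk of $O(\sqrt{\log p/n})$ into one of order $(\log p/n)^{1/3}$.

\begin{theorem}\label{th:many}
Let $\bar n=\min(m,n)\ge\log p$ and $r\ge1$.
\begin{enumerate}
\item[(i)] We have
\[
R_r\le C\Big\{\frac1{r^3}+\Big(\frac{rp\log p}{mn}\Big)^{1/3}+\frac{\sqrt{rp\log p}}{m}\Big\}.
\]
In particular, $R_r\le Cr^{-3}$ if $m\bar n\ge r^{10}p\log p$.
\item[(ii)] If $r^{10}m^2\bar n\le cp^2$, then $R_r\ge cr^{-3}$.
\item[(iii)] If $m\bar n\le cp$, then $R_r\ge c$, however large $r$ is.
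\end{enumerate}
\end{theorem}

The two thresholds correspond to two kinds of correlation. Detecting a correlation between an observed variable and a predictor seen only in compressed form requires $m\bar n\gtrsim p$. Detecting one between two such predictors requires $m^2\bar n\gtrsim p^2$. In between, a chain of correlated predictors can be followed, but only one link per pass.

Substituting powers of $p$ in the three theorems gives the following.

\begin{corollary}
Let $n=\lceil p^\alpha\rceil$ and $m=\lceil p^\mu\rceil$, with $\alpha>0$ and $0<\mu<1$. Put $\mu_1=\max(1/2,1-\alpha)$ and $\mu_2=\max(2/3,1-\alpha/2)$.
\begin{enumerate}
\item[(a)] If $\mu<\mu_1$, then $\inf_rR_r\ge c$ for all large $p$.
\item[(b)] If $\mu_1<\mu<\mu_2$, then for each fixed $r$ we have $cr^{-3}\le R_r\le Cr^{-3}$ for all large $p$.
\item[(c)] If $\mu>\mu_2$, then $R_1\ge c$ for all large $p$, while $R_2\to0$.
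\end{enumerate}
\end{corollary}

\section{Discussion}
For worst-case Gaussian designs, the first refinement of the projection matters greatly, even when it consists of a single row. A bounded number of further refinements does not move the consistency threshold by more than a logarithmic factor. A growing number does, but no amount of refinement permits $m$ to be of smaller order than $\sqrt p$.

The hard designs are strongly collinear, with singular $\Sigma$, and structured designs can be much easier. The lower bounds also do not cover procedures that compute other summaries of the raw columns, such as marginal correlations or sample variances.

Gaussianity can be exchanged for the condition $|x_j|\le1$ at a logarithmic price in the lower bounds. Divide predictors and responses by $\sqrt{8\log(np)}$ and truncate the predictors at $\pm1$. With probability tending to one, no entry of $x_1,\dots,x_{n+1}$ is truncated. Since our proof exhibits a large error with probability at least $1/5$, every lower bound holds for the class of bounded predictors after division by $C\log(np)$.

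We have not determined the exact rate for $r\ge3$ above the $p^{2/3}+p/\sqrt n$ threshold, or for an unrestricted number of passes.

\section*{References}
\begin{description}
\item Arias-Castro, E., Cand\`es, E.J., and Davenport, M.A. ``On the fundamental limits of adaptive sensing.'' \emph{IEEE Transactions on Information Theory}, 59:472--481, 2013.
\item Cai, T.T., and Zhou, H.H. ``Optimal rates of convergence for sparse covariance matrix estimation.'' \emph{Annals of Statistics}, 40:2389--2420, 2012.
\item Cand\`es, E., and Tao, T. ``The Dantzig selector: statistical estimation when $p$ is much larger than $n$.'' \emph{Annals of Statistics}, 35:2313--2351, 2007.
\item Dasarathy, G., Shah, P., Bhaskar, B.N., and Nowak, R. ``Sketching sparse matrices.'' arXiv:1303.6544, 2013.
\item Derezi\'nski, M., Epperly, E.N., and Meyer, R.A. ``The matrix-vector complexity of $Ax=b$.'' arXiv:2602.04842, 2026.
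\item Donoho, D.L., Tsaig, Y., Drori, I., and Starck, J.-L. ``Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit.'' \emph{IEEE Transactions on Information Theory}, 58:1094--1121, 2012.
\item Greenshtein, E., and Ritov, Y. ``Persistence in high-dimensional linear predictor selection and the virtue of overparametrization.'' \emph{Bernoulli}, 10:971--988, 2004.
\item Guhaniyogi, R., and Dunson, D.B. ``Bayesian compressed regression.'' arXiv:1303.0642, 2013. Journal version: \emph{Journal of the American Statistical Association}, 110:1500--1514, 2015. Our comments refer to the preprint.
\item Halikias, D., Hochstenbach, M.E., and Townsend, A. ``Transpose-free linear algebra.'' arXiv:2606.01335, 2026.
\item Halko, N., Martinsson, P.G., and Tropp, J.A. ``Finding structure with randomness.'' \emph{SIAM Review}, 53:217--288, 2011.
\item Kasiviswanathan, S.P., and Rudelson, M. ``Restricted eigenvalue from stable rank with applications to sparse linear regression.'' arXiv:1707.08092, 2017.
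\item Maillard, O., and Munos, R. ``Compressed least-squares regression.'' \emph{Advances in Neural Information Processing Systems}, 22, 2009.
\item Massias, M., Gramfort, A., and Salmon, J. ``From safe screening rules to working sets for faster Lasso-type solvers.'' arXiv:1703.07285, 2017.
\item Mukhopadhyay, M., and Dunson, D.B. ``Targeted random projection for prediction from high-dimensional features.'' \emph{Journal of the American Statistical Association}, 115, 2020.
\item Nesterov, Y. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\item Raskutti, G., Wainwright, M.J., and Yu, B. ``Restricted eigenvalue properties for correlated Gaussian designs.'' \emph{Journal of Machine Learning Research}, 11:2241--2259, 2010.
\item Rosenbaum, M., and Tsybakov, A.B. ``Sparse recovery under matrix uncertainty.'' \emph{Annals of Statistics}, 38:2620--2651, 2010.
\item Slawski, M. ``On principal components regression, random projections, and column subsampling.'' \emph{Electronic Journal of Statistics}, 12, 2018.
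\item Thanei, G.-A., Heinze, C., and Meinshausen, N. ``Random projections for large-scale regression.'' arXiv:1701.05325, 2017.
\item Vershynin, R. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{description}

\section{Appendix}

\subsection{Upper bounds}
Assume that $C_0\log p\le d\le\min(m,n)/8$ for a large universal constant $C_0$. Then $N\ge d$. Given $A$, let $\Gamma=\mathrm{Cov}(x\mid Ax)\preceq\Sigma$ and $D(b)=(b-\beta)'\Gamma(b-\beta)$. The residual $x-E(x\mid Ax)$ is independent of $Ax$, and $Q'X_1A'=0$. Hence
\[
\tilde y=W\beta+\xi,
\]
where the rows of $\sqrt NW$ are independent $N(0,\Gamma)$, and $\xi\sim N(0,\sigma^2I_N/N)$ is independent of $W$. Write $w_j$ for the $j$th column of $W$.

\begin{proposition}\label{pr:design}
With probability at least $1-p^{-3}$, all of the following hold:
\begin{gather*}
\|W\|^2\le Cp/d,\qquad \max_j\|w_j\|\le2,\qquad\|\tilde y\|\le2,\\
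\|W'W-\Gamma\|_\infty+\|W'\xi\|_\infty\le C\sqrt{\log p/N},\\
\|\Gamma^{1/2}z\|\le4\|Wz\|+36\sqrt{\log p/N}\,\|z\|_1\quad\text{for all }z.
\end{gather*}
\end{proposition}
\begin{proof}
We have $\|\Gamma\|=\sup\{\|\Sigma^{1/2}z\|^2:\|z\|\le1,\ A\Sigma^{1/2}z=0\}$. By Gordon's escape theorem, $\ker A$ misses any fixed subset of the unit sphere of Gaussian width at most $c\sqrt d$, with probability at least $1-2e^{-cd}$ (Vershynin, 2018, Theorem 9.4.7). Consider the unit vectors $u$ such that $\tau u=\Sigma^{1/2}z$ for some $\|z\|\le1$. This set has width at most $\sqrt{\mathrm{tr}\,\Sigma}/\tau\le\sqrt p/\tau$. Taking $\tau^2=Cp/d$ gives $\|\Gamma\|\le Cp/d$.

Chevet's inequality and Gaussian concentration give $\|W\|\le C(\|\Gamma\|^{1/2}+\sqrt{p/N})$ with probability at least $1-e^{-N/2}$. The next three bounds follow from Bernstein's inequality and a union bound, since $\Gamma_{jj}\le1$ and $\beta'\Gamma\beta+\sigma^2\le2$. The last display is Theorem 1 of Raskutti et al.\ (2010), which holds with probability at least $1-Ce^{-cN}$ whenever $\max_j\Gamma_{jj}\le1$.
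\end{proof}

\begin{proposition}\label{pr:sketch}
Let $S$ be a sketch of size $m'\ge\log p$. For a fixed vector $g$, matrix $M$ and index $j$, each of the following holds with probability at least $1-p^{-5}$:
\[
\|(S-I)g\|_\infty\le C\|g\|\sqrt{\frac{\log p}{m'}},\qquad
\|M(S-I)e_j\|\le C\,\frac{\|M\|_F+\|M\|\sqrt{\log p}}{\sqrt{m'}}.
\]
\end{proposition}
\begin{proof}
Each coordinate of $(S-I)g$ is an average of $m'$ independent centered variables with subexponential norm at most $C\|g\|$, so Bernstein's inequality gives the first bound. For the second, write $Se_j=\|Be_j\|^2e_j+\|Be_j\|\,\zeta/\sqrt{m'}$, where $\zeta$ is standard Gaussian on $e_j^\perp$ and independent of $Be_j$. Now apply concentration to $\|Be_j\|^2$ and to $\|M\zeta\|$.
\end{proof}

\begin{proposition}\label{pr:final}
Suppose that $b$ depends only on the first half of the sample and the random matrices, and that $D(b)\le\Delta$ with probability at least $1-p^{-2}$. Then \eqref{eq:pred} has risk at most $C(\Delta+d/n+1/p)$.
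\end{proposition}
\begin{proof}
Condition on $A$ and $b$. In the second half, $y_i-x_i'b$ is a linear function of $Ax_i$ plus independent normal noise of variance $\sigma^2+D(b)$. Let $k\le d$ be the rank of $A\Sigma A'$. By the formula for the mean of an inverse Wishart matrix, the risk before truncation is
\[
D(b)+\{\sigma^2+D(b)\}\frac{k}{n_2-k-1}\le2D(b)+4d/n.
\]
Truncation is 1-Lipschitz, and truncating the target $x'\beta$ changes it by at most $p^{-2}$ in mean square. On the exceptional event, the conditional risk after truncation is at most $C\log p$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:two}]
We may assume that $\rho_1$ and $\rho_2$ are below a small constant, since $R_2\le1$. Take $d=\lfloor\min(n\rho_1,m/8)\rfloor$. This is admissible because $n\rho_1\ge\rho_1^{-2}\log p$ and $m\ge p^{2/3}$. The procedure of Section \ref{sec:two} uses at most $m$ queries. Put
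\[
\Delta=(p/m)\sqrt{\log p/d}\le C(\rho_1+\rho_2),\qquad M=W'W.
\]
On the event of Proposition \ref{pr:design},
\[
\|M\|\le Cp/d,\qquad \|M\|_F^2\le\|M\|\,\mathrm{tr}\,M\le Cp^2/d,\qquad
\|Me_j\|+\|W'\tilde y\|\le C\sqrt{p/d}.
\]
The second bound of Proposition \ref{pr:sketch} therefore gives $\|MS_2e_j\|\le Cp/\sqrt{dm}$ for all $j$. Write
\[
\hat\Gamma-M=(S_1-I)MS_2+M(S_2-I).
\]
Apply the first bound to each column of the first term, conditionally on $S_2$, then to each row of the second term, and finally to $(S_1-I)W'\tilde y$. With probability at least $1-p^{-2}$ overall,
\[
\|\hat\Gamma-\Gamma\|_\infty+\|\hat c-\Gamma\beta\|_\infty\le C\Delta .
\]
Since $\beta$ is feasible in \eqref{eq:lp}, it follows that $\|\Gamma(b-\beta)\|_\infty\le C\Delta$. As $\|b-\beta\|_1\le2$, we get $D(b)\le C\Delta$. Proposition \ref{pr:final} finishes the proof, because $d/n\le\rho_1$ and $1/p\le\Delta$.
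\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}(i)]
Write $\nu_1=\{rp\log p/(mn)\}^{1/3}$ and $\nu_2=\sqrt{rp\log p}/m$. We may assume that $r\ge2$ and that $\nu_1,\nu_2$ are below a small constant. Then $d=\lfloor\min(n\nu_1,m/8)\rfloor$ is admissible, and $m/r\ge\nu_2^{-2}\log p$ gives $m'\ge\log p$. The procedure of Section \ref{sec:many} uses at most $d+2rm'\le m$ queries. For a large constant $C_1$, take
\[
\lambda=C_1\sqrt{rp\log p/(md)}\le C(\nu_1+\nu_2).
\]

Work on the event of Proposition \ref{pr:design}. We have $\|s_k\|\le\|\tilde y\|\le2$, so $\|W's_k\|^2\le Cp/d$. Also $W's_k$ is independent of $S_{k+1}$. Hence, with probability at least $1-p^{-2}$ overall, $\|(S_{k+1}-I)W's_k\|_\infty\le\lambda/4$ for every $k$. Each step then adds at most $Cp/(d\lambda^2)\le m'$ indices, so the procedure does not stop early. By the threshold rule and the optimality conditions for $b_k$,
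\[
V_k:=\{j:|\ip{w_j}{s_k}|>\lambda\}\subset I_{k+1}\setminus I_k .
\]
These sets are disjoint, so the numbers $K_k=\sum_{j\in V_k}|\beta_j|$ have sum at most one. For $k\ge1$ and $j\in V_k$ we have $j\notin V_{k-1}$, and therefore
\begin{equation}\label{eq:viol}
|\ip{w_j}{s_k}|-\lambda\le2\|s_k-s_{k-1}\|.
\end{equation}

The optimality conditions also give $\ip{s_k}{Wb_k}=\lambda\|b_k\|_1$. Thus, for every $z$,
\[
\mathcal L(z)-\mathcal L(b_k)=\tfrac12\|W(z-b_k)\|^2+\sum_j\{\lambda|z_j|-z_j\ip{w_j}{s_k}\}.
\]
Put $\delta_k=\mathcal L(b_k)-\mathcal L(\beta)$. This sequence is nonincreasing, and $\delta_0\le2$. Taking $z=b_{k-1}$ gives $\|s_k-s_{k-1}\|^2\le2(\delta_{k-1}-\delta_k)$. Taking $z=\beta$ and using \eqref{eq:viol} gives $\delta_k\le2K_k\|s_k-s_{k-1}\|$. If $2t\le r-1$ and $\delta_{2t}>0$, H\"older's inequality now yields
\[
t\,\delta_{2t}^{2/3}\le2\sum_{k=t+1}^{2t}K_k^{2/3}(\delta_{k-1}-\delta_k)^{1/3}\le2\delta_t^{1/3},
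\]
that is, $\delta_{2t}^2\le8\delta_t/t^3$. By induction, $\delta_t\le512/t^3$ for all powers of two $t\le r-1$. Hence $\delta_{r-1}\le Cr^{-3}$.

Finally, $\|W'\xi\|_\infty\le\lambda/2$. Expanding $\mathcal L(b)\le\mathcal L(\beta)+Cr^{-3}$ therefore gives
\[
\|W(b-\beta)\|^2+\lambda\|b-\beta\|_1\le C(\lambda+r^{-3}).
\]
Since $36\sqrt{\log p/N}\le\lambda\le C$, the last bound in Proposition \ref{pr:design} gives $D(b)\le C(\lambda+r^{-3})$. Apply Proposition \ref{pr:final}.
\end{proof}

\subsection{Lower bounds}
We use the following standard fact, which is proved by induction. Suppose linear functionals of a Gaussian vector are observed in turn, each chosen as a function of the earlier values. Then the conditional law of the vector is the same as if the realized functionals had been fixed in advance.

\paragraph{A prior on the parameter.}
We hide a chain of differences, like the one in Nesterov's (2004) lower bound for quadratic optimization, among the loadings of a factor model. Let $\gamma=1/200$. Fix a chain length $T\le p/8$ and a scale $0<\eta^2\le\gamma$. In this subsection put
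\[
d=\lceil\max\{\log p,\ \min(n\eta^2,2m)\}\rceil,\qquad d_0=\lfloor(\log p)/4\rfloor .
\]
Each subject has independent factors $f\sim N(0,I_d)$ and $v\sim N(0,I_{d_0})$. Take a $1/2$-net of the unit sphere of $\R^{d_0}$ with at most $5^{d_0}\le p/2$ points. Its convex hull contains the ball of radius $1/2$. For each net point, one predictor equals the inner product of that point with $v$; we call these predictors \emph{anchors}. The remaining $q\ge p/2$ predictors are
\[
x_j=\ip{\ell_j}{f}+\ip{g_j}{v},\qquad j=1,\dots,q.
\]
Let $L$ and $G$ be the matrices with rows $\ell_j'$ and $g_j'$.

Choose distinct $J_1,\dots,J_T$ uniformly from $\{1,\dots,q\}$. Let $H$ be empty, except in the proof of Theorem \ref{th:two}, where it is a uniformly chosen set of $\lfloor q/2\rfloor$ other indices. We call $(J_1,\dots,J_T,H)$ the \emph{labels}. Draw $z_0,\dots,z_{T-1}$ from $N(0,\eta^2I_d/d)$, put $z_T=0$, and set
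\[
\ell_{J_i}=z_{i-1}-z_i,\qquad a=z_0=\sum_{i=1}^T\ell_{J_i}.
\]
The other rows of $L$ are $N(0,\gamma I_d/d)$ for $j\in H$ and $N(0,\eta^2I_d/d)$ otherwise. Every $g_j$ is $N(0,\gamma I_{d_0}/d_0)$. All these draws are independent.

Let $\kappa=1/(3T)$. The vector $\beta$ equals $\kappa$ at each $J_i$, and its anchor coordinates cancel the term $\kappa\sum_i\ip{g_{J_i}}{v}$. Its other coordinates vanish. Thus
\[
x'\beta=\kappa\ip af .
\]
The anchor coordinates can be chosen with $\ell_1$ norm at most $2\kappa\|\sum_ig_{J_i}\|$. There are two cases for the noise.
\begin{itemize}
\item \emph{Case A:} $d\ge n\eta^2$. Set $\sigma=1$.
\item \emph{Case B:} $d<n\eta^2$, so that $d\ge2m$. Set $\sigma^2=(1-\kappa^2\|a\|^2)_+$.
\end{itemize}
Let $\mathcal E$ be the event that $a$ and all the $\ell_j$ and $g_j$ have squared norm at most $1/2$. Chi-square tail bounds give $P(\mathcal E)\ge1-p^{-2}$. On $\mathcal E$ the parameter belongs to $\Theta$.

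Let $F$ and $V$ hold the factors $f$ and $v$ of the training subjects. The anchors are known functions of $V$, so we identify each query $\phi$ with its first $q$ coordinates. Let $\Pi$ project onto the span of the queries, and define the \emph{leverage} $h(j)=\|\Pi e_j\|^2$. Then $\sum_jh(j)\le m$.

\begin{proposition}\label{pr:predict}
Suppose that, under this prior, a procedure ends with $h(J_T)\le1/(4T)$ with probability at least $1/2$. Then its worst-case risk over $\Theta$ is at least $c\eta^2/T^3$.
\end{proposition}
\begin{proof}
Condition on the labels, on $V$, on the procedure's randomization, and on the factors $(f,v)$ of the new subject. For each query $\phi$, reveal $L'\phi$ and $G'\phi$.

In Case A, also condition on $F$ and reveal $y=\kappa Fa+\epsilon$. All the training data available to the procedure are then known.

In Case B, reveal instead the number $\ip a{L'\phi}$ after each $L'\phi$. Given $(L,G)$ in $\mathcal E$, and for fixed queries, the rows of $(y,FL'\phi_1,\dots,FL'\phi_k)$ are independent centered Gaussian vectors. Because $\mathrm{Var}(y_i)=1$, their covariance depends only on the revealed numbers $\ip a{L'\phi_i}$ and $\ip{L'\phi_i}{L'\phi_j}$. By the fact above, the training data can therefore be generated one query at a time from the revealed quantities and independent auxiliary variables. We generate them in this way, arbitrarily if the covariance is invalid, and condition on the auxiliary variables. This leaves the joint law unchanged on $\mathcal E$.

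In both cases, finally reveal $Lf+Gv$, and hence $x_{n+1}$. Let $\omega=(L,G,\epsilon)$ in Case A and $\omega=(L,G)$ in Case B. This Gaussian vector is nondegenerate, and everything revealed is a sequentially chosen linear functional of it. So the target $t=\kappa\ip af$ is conditionally normal. If a direction $\dot\omega$ is annihilated by all the revealed functionals and changes $t$ by $\dot t$, the conditional variance of $t$ is at least
\begin{equation}\label{eq:var}
\dot t^{\,2}\big/\big\{\dot\omega'\,\mathrm{Cov}(\omega)^{-1}\dot\omega\big\}.
\end{equation}

Suppose that $h(J_T)\le1/(4T)$, and put $w=(I-\Pi)e_{J_T}$. Then $\|w\|\le1$. By the Cauchy--Schwarz inequality, the sums $\tau_i=\sum_{l>i}w_{J_l}$ lie in $[1/2,3/2]$ for $0\le i<T$. In Case A let $\zeta=f/\|f\|$. In Case B let $\zeta$ be the normalized projection of $f$ on the orthogonal complement of the vectors $L'\phi$. Take
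\[
\dot L=w\zeta',\qquad \dot G=-\ip\zeta f\,wv'/\|v\|^2,\qquad
\dot\epsilon=-\kappa\tau_0F\zeta\quad\text{(Case A only)}.
\]
Then $\dot z_i=\tau_i\zeta$, and in particular $\dot a=\tau_0\zeta$. Every revealed functional vanishes in this direction, while $\dot t=\kappa\tau_0\ip\zeta f$. The denominator of \eqref{eq:var} is at most
\[
\frac d{\eta^2}\Big(\frac{9T}4+1\Big)+\frac{d_0\ip\zeta f^2}{\gamma\|v\|^2}+\frac94\kappa^2\|F\zeta\|^2,
\]
where the last term is absent in Case B.

The new factors are independent of the training stage. Given that stage, $\ip\zeta f^2$ is therefore chi-square with between $d/2$ and $d$ degrees of freedom. With probability at least $0.9$ we have $d/4\le\ip\zeta f^2\le2d$, $\|v\|^2\ge d_0/2$ and, in Case A, $\|F\zeta\|^2\le20n\le20d/\eta^2$. The denominator is then at most $CTd/\eta^2$, so \eqref{eq:var} is at least $c\eta^2/T^3$.

A normal variable differs from any given number by at least half its standard deviation with probability above $0.6$. Hence, with probability at least $0.6(0.4-p^{-2})-p^{-2}\ge1/5$, the event $\mathcal E$ holds and the squared prediction error is at least $c\eta^2/T^3$.
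\end{proof}

It remains to bound the leverage of $J_T$. A run of the procedure can be reproduced from $a$, the vectors $L'\phi$, and variables independent of $L$ and the labels. These variables are $F$, $V$, $G$, the standardized noise and the procedure's randomization, and we now fix them. The procedure then queries the matrix $Z$ whose rows, indexed by $0,1,\dots,q$, are $\sqrt d\,a',\sqrt d\,\ell_1',\dots,\sqrt d\,\ell_q'$. It is given the extra query $e_0$. We put $J_0=0$.

For $0\le k<T$, \emph{model $k$} replaces $\ell_{J_{k+1}},\dots,\ell_{J_T}$ by independent $N(0,\eta^2I_d/d)$ rows and keeps $a=z_0$. Model $T$ is the original one. Given the labels, the columns of $Z$ in model $k$ are independent $N(0,\Omega_k)$, say. In model $k$, given $(J_1,\dots,J_k,H)$, the run is independent of $J_{k+1},\dots,J_T$. We average leverage over hidden indices in these models, as Arias-Castro et al.\ (2013) average sensing energy. The next proposition transfers the result to model $T$.

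\begin{proposition}\label{pr:tv}
Let a matrix $Z$ have $d$ independent columns, distributed as $N(0,\Omega)$ under $P$ and as $N(0,\Omega+UKU')$ under $P'$. Here $\Omega\succ0$, and $K$ is symmetric with $\|K\|\le\delta$. Suppose that adaptive queries $\phi\mapsto Z'\phi$ always have a span $\mathcal V$ such that
\[
\sum_{u\ \mathrm{column\ of}\ U}\ \sup_{0\ne\phi\in\mathcal V}\frac{(\phi'u)^2}{\phi'\Omega\phi}\le1 .
\]
Then the two laws of the answers are at total variation distance at most $4\delta\sqrt d$.
\end{proposition}
\begin{proof}
We may assume that $\delta\le1/4$, that $\Omega=I$, and that the queries $\phi_l$ are orthonormal. Put $t_l=U'\phi_l$, so that $\sum_l\|t_l\|^2\le1$. Denote the answers by $\xi_l$, and put
\[
M_l=\sum_{i<l}t_i\xi_i',\qquad K_l=\Big(I+K\sum_{i<l}t_it_i'\Big)^{-1}K .
\]
Then $\|K_l\|\le2\delta$. Given the past, $\xi_l$ is $N(0,I_d)$ under $P$. By Gaussian conditioning it is $N(M_l'K_lt_l,\,(1+t_l'K_lt_l)I_d)$ under $P'$. The Kullback--Leibler divergence of the first law from the second is at most
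\[
d(t_l'K_lt_l)^2+\|M_l'K_lt_l\|^2\le4\delta^2\|t_l\|^2(d+\|M_l\|_F^2).
\]
Under $P$, $M_l$ is a martingale with $E\|M_l\|_F^2\le d$. Doob's inequality gives $E\sup_l\|M_l\|_F^2\le4d$. By the chain rule, the total divergence is at most $20d\delta^2$. Apply Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
Take $T=1$ and $\eta^2=\gamma$. The queries are independent of $J_1$, so $P\{h(J_1)>1/4\}\le4m/q\le1/2$. Apply Proposition \ref{pr:predict}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:two}]
Since $R_2$ is nonincreasing in $m$, and $\rho_2\ge1$ at $m=\lceil p^{2/3}\rceil$, we may assume that $m\ge p^{2/3}$. Take $T=3$, $|H|=\lfloor q/2\rfloor$ and
\[
\eta^2=c_1\min\{1,\max(\rho_1,\rho_2)\},
\]
where $c_1\le\gamma$ is a small constant chosen below. Using $d\le2\log p+\min(n\eta^2,2m)$, and considering which of $\rho_1,\rho_2$ is larger, we obtain
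\begin{equation}\label{eq:param}
d\eta^4m^2/p^2\le4c_1^2\log p .
\end{equation}
Also $\rho_2\ge m^{-1/2}$, so $\eta^2m\ge c_1p^{1/3}$.

We show that the first pass cannot distinguish model 1 from the mixture over $J_2$. Let the rows of $\Psi$ be a basis for the span of $e_0$ and the first-pass queries. Put
\[
u_j=(\Psi\Omega_1\Psi')^{-1/2}\Psi e_j,\qquad \mathcal D=\{1,\dots,q\}\setminus(H\cup\{J_1\}).
\]
These depend on the labels only through $(J_1,H)$. Since $\Omega_1\succeq\eta^2\sum_{j\in\mathcal D}e_je_j'$,
\begin{equation}\label{eq:frame}
\sum_{j\in\mathcal D}u_ju_j'\preceq\eta^{-2}I .
\end{equation}

\emph{Step 1: most $u_j$ are short.} For $j\notin H$, let $\lambda_j$ be the supremum of $\phi_j^2/(\|\phi_H\|^2+\phi_j^2)$ over the span of the first-pass queries, with $0/0=0$. This is the leverage of $j$ after that span is restricted to the coordinates $H\cup\{j\}$. Given the set $H\cup\{J_i\}$, the index $J_i$ is uniform in it. Hence $E\lambda_{J_i}\le m/(|H|+1)\le4m/p$. Because $\Omega_1\succeq\gamma\sum_{j\in H}e_je_j'$, we also have $\|u_j\|^2\le\lambda_j/\{\gamma(1-\lambda_j)\}$. For $m\le cp$, Markov's inequality therefore gives
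\[
P(\|u_{J_i}\|^2>\theta)\le0.01,\qquad \theta:=800m/(\gamma p),\quad i=1,2,3.
\]
Let $\mathcal A$ be the event that $\|u_j\|^2\le\theta$ for $j=J_1,J_2,J_3$ and for at least half of the indices in $\mathcal D$. Since $J_2$ is uniform on $\mathcal D$, another use of Markov's inequality gives $P(\mathcal A)\ge0.95$. Condition on $\mathcal A$ and on $(J_1,J_3,H)$. Then $J_2$ is uniform on the set $\mathcal D'=\{j\in\mathcal D\setminus\{J_3\}:\|u_j\|^2\le\theta\}$, which has at least $p/10$ elements.

\emph{Step 2: a second moment bound.} After multiplication by $(\Psi\Omega_1\Psi')^{-1/2}$, the $d$ columns of $\Psi Z$ are standard normal in model 1. In model 3 with $J_2=j$, their covariance is $I+E_j$, where
\[
E_j=\eta^2U_jKU_j',\qquad U_j=(u_j,\bar u),\qquad \bar u=u_{J_1}+u_{J_3},\qquad
K=\begin{pmatrix}1&-1\\-1&0\end{pmatrix}.
\]
Here $\|E_j\|\le5\eta^2\theta$, which is small when $m\le cp$. Let $\Lambda_j$ be the likelihood ratio with respect to model 1. A Gaussian integral, as in Cai and Zhou (2012), shows that in model 1 the mean of $\Lambda_j\Lambda_k$ is
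\[
\det(I-E_jE_k)^{-d/2}=\det(I_2-\eta^4KMKM')^{-d/2},\qquad M=U_j'U_k .
\]
Write $M=M_0+M_1$, with $M_0=\mathrm{diag}(0,\|\bar u\|^2)$. Then $\|M_0\|\le4\theta$, $\|M_1\|_F\le3\theta$ and $M_0KM_0=0$. Hence $\|KMKM'\|\le C\theta\|M_1\|_F$. By convexity of the exponential function, the mean of $\Lambda_j\Lambda_k$ is at most
\[
\exp(Cd\eta^4\theta\|M_1\|_F)\le1+\frac{\|M_1\|_F}{3\theta}\exp(3Cd\eta^4\theta^2).
\]
The nonzero entries of $M_1$ are among $\ip{u_j}{u_k}$, $\ip{u_j}{\bar u}$ and $\ip{\bar u}{u_k}$. By \eqref{eq:frame}, the average of $\|M_1\|_F^2$ over $j,k\in\mathcal D'$ is at most $90\theta/(\eta^2p)$. Using \eqref{eq:param}, the $\chi^2$ divergence of the mixture from model 1 is thus at most
\[
C(\eta^2m)^{-1/2}\exp(Cd\eta^4m^2/p^2)\le Cc_1^{-1/2}p^{-1/6+Cc_1^2}.
\]
Fix $c_1$ so that the exponent is at most $-1/12$. For large $p$, the total variation distance is then at most $0.05$.

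\emph{Step 3: the second pass misses $J_3$.} The queries of both passes are determined by $\Psi Z$. In model 1, given these queries and $(J_1,H)$, the index $J_3$ is uniform on $\mathcal D$. In model 3 we therefore have
\[
P\{h(J_3)>1/12\}\le0.05+0.05+12m/|\mathcal D|\le1/2 .
\]
Proposition \ref{pr:predict} gives $R_2\ge c\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}(ii)]
Take $T=r$, $H=\emptyset$ and $\eta^2=\gamma$, so that $d\le3\bar n$. The hypothesis implies $T\le p/8$. For $1\le k<T$,
\[
\eta^{-2}\phi'\Omega_k\phi=(\phi_0+\phi_{J_1})^2+\sum_{i=1}^{k-1}(\phi_{J_{i+1}}-\phi_{J_i})^2+\phi_{J_k}^2
+\sum_{j\notin\{J_0,\dots,J_k\}}\phi_j^2 .
\]
Telescoping and the Cauchy--Schwarz inequality give $\Omega_k\succeq\eta^2T^{-2}I$. Both $\Omega_k$ and $\Omega_T$ lie between $0$ and $4\eta^2I$. Their difference thus has norm at most $4\eta^2$, and it is supported on the rows and columns $J_k,\dots,J_T$.

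Let $h_k$ denote leverage after $k$ passes. Put $\theta=16r^2m/p$ and
\[
\mathcal B_k=\Big\{\sum_{i\ge k}h_k(J_i)\le\theta\Big\}.
\]
The first pass is independent of the labels, so $P(\mathcal B_1^c)\le Tm/(q\theta)\le1/(4r)$.

Now let $1\le k<r$, and fix the labels. Run the first $k$ passes, stopping before any query that would make $\sum_{i\ge k}h(J_i)$ exceed $\theta$. Proposition \ref{pr:tv} compares this stopped run in models $k$ and $T$, with
\[
U=\frac{\eta}{T\sqrt\theta}\,(e_{J_k},\dots,e_{J_T}),\qquad \delta=4T^2\theta .
\]
The event $\mathcal B_k\setminus\mathcal B_{k+1}$ is determined by the stopped run and the labels, because the answers in the first $k$ passes determine the queries in pass $k+1$. Now average over the labels. In model $k$, Markov's inequality bounds the probability of $\mathcal B_{k+1}^c$ by $Tm/\{(q-T)\theta\}\le1/(4r)$. So in model $T$,
\[
P(\mathcal B_k\setminus\mathcal B_{k+1})\le\frac1{4r}+16r^2\theta\sqrt d .
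\]
Summing gives $P(\mathcal B_r^c)\le1/4+256r^5m\sqrt d/p$. If the constant in the hypothesis is small enough, this is at most $1/2$, and also $\theta\le1/(4r)$. Apply Proposition \ref{pr:predict}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}(iii)]
Take $T=1$, $H=\emptyset$ and $\eta^2=\gamma$, so that again $d\le3\bar n$. Write $J=J_1$. Then $\Omega_0=\eta^2I$ and $\Omega_1-\Omega_0=\eta^2(e_0e_J'+e_Je_0')$. Put $\theta=8m/p$, and stop the run before any query that would make $h(J)$ exceed $\theta$. For each value of $J$, Proposition \ref{pr:tv} applies with
\[
U=\frac{\eta}{\sqrt2}\,\big(e_0,\ e_J/\sqrt\theta\big),\qquad\delta=2\sqrt\theta .
\]
In model 0 the unstopped run is independent of $J$, so stopping occurs with probability at most $m/(q\theta)\le1/4$. In model 1, therefore,
\[
P\{h(J)>\theta\}\le1/4+8\sqrt{d\theta}.
\]
When $m\bar n\le cp$, this is at most $1/2$, and $\theta\le1/4$. The argument does not involve the number of passes, so Proposition \ref{pr:predict} gives $R_r\ge c$ for every $r$.
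\end{proof}

\end{document}
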